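# Facets of the Bin-Packing Function Polyhedron using Small Cores

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the *Bin-Packing Function* polyhedron, which models one arc in *Capacitated Network Design* with unsplittable demands. We give necessary and sufficient conditions for an arbitrary integer inequality $ax\le qy+p$ to define a facet. They involve only an explicit core of at most $35(p+1)(q+1)$ commodities, however many commodities the instance has. For $p\ge1$, this size is optimal up to the constant. For fixed $p$ and $q$, all these facets can be listed and separated exactly in polynomial time. When a module holds a bounded number of commodities, we also obtain, for fixed $\varepsilon>0$, a polynomial-size $(1+\varepsilon)$-approximation of the polyhedron in the original variables.

*Keywords:* Capacitated Network Design, Bin-Packing, Facets, Separation.

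## 1 Introduction

In an optical network, capacity is bought in identical modules, and a traffic demand cannot be shared between two of them. The Capacitated Network Design (CND) problem asks for a cheapest installation of modules that lets every demand follow a single path.

Formally, let $K$ be a set of $n\ge2$ commodities with demands $D^k$, and let $C$ be the module capacity. An arc carrying $S\subseteq K$ needs $BP(S)$ modules, where $BP(S)$ is the optimal Bin-Packing value of $S$. The convex hull $Q$ of the feasible choices on one arc is the Bin-Packing Function polyhedron of Benhamiche, Mahjoub, Perrot and Uchoa [2]. Their main theorem [2, Theorem 4.4] concerns the inequalities

$$\sum_{k\in S}x^k\le y+p. \tag{1}$$

It states that (1) defines a facet exactly when $BP(S)=|S|-p$, this value is unchanged by adding the largest outside commodity, and it drops on deleting the smallest commodity of $S$. These are Bin-Packing problems on up to $n$ objects, and (1) is separated heuristically in [2]. The sequel [3] passes to more general set functions and studies two classes with 0-1 coefficients on $x$, called Min Set I and II.

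The closest results for general coefficients concern a single knapsack. Extending Balas [1], Chen and Zhu [6] recognize knapsack facets with $d$ distinct positive coefficients in time $n^{d+O(1)}$. The initial sets used below are their minimal basic solutions. Bienstock and Zuckerberg [4] show that undominated minimum-knapsack inequalities with bounded coefficients are nearly monotone in the weights, and use this for approximate separation. Our exchange argument is in the spirit of knapsack proximity proofs such as [5]. Here it must preserve a packing into several modules, and also the affine hull of all optimal solutions.

Every facet of $Q$ other than the bounds on $x$ can be written

$$\sum_{k\in K}a_kx^k\le qy+p,\qquad q\ge1,\quad p\ge0,\quad 0\le a_k\le q,\quad\text{all integers}. \tag{2}$$

We call $\lambda=(p+1)(q+1)$ the *level* of (2). The case $p=0$ concerns one module, and our interest is in $p\ge1$. Our main result, Theorem 4.3, extends the characterization of [2] from (1) to all inequalities (2), and confines it to a core of at most $35\lambda$ commodities. It follows that there are $n^{O(\lambda)}$ facets of level $\lambda$, and this order of the exponent is attained for $p\ge1$. For (1) itself, we find the exact maximum number of facets when $n\ge4p+1$. The constant 35 is not optimized, and the exact exponent for general coefficients and $q\ge2$ is left open.

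Section 2 recalls the polyhedron, and Section 3 constructs the core. Section 4 characterizes the valid inequalities and the facets. Section 5 treats recognition, separation and approximation.

## 2 Aggregated formulation and Bin-Packing

Let $K=\{1,\dots,n\}$ with $0<D^1\le\dots\le D^n\le C$. In the aggregated formulation of [2], $x^k$ indicates whether commodity $k$ uses the arc, and $y$ counts the modules installed on it. For $R\subseteq K$, put

$$Q(R):=conv\{(\chi^S,y): S\subseteq R,\ y\in\mathbb Z,\ y\ge BP(S)\},\qquad Q:=Q(K),$$

where $\chi^S$ is the incidence vector of $S$. We write $a(S)=\sum_{k\in S}a_k$, and similarly for other vectors. We use $S+k$ and $S-k$ for adding and deleting an element. The *restriction* of (2) to $R$ omits the variables outside $R$.

The *gain* of $S$ is $g(S)=a(S)-qBP(S)$. The set $S$ *violates* (2) if $g(S)>p$, and is *tight* if $g(S)=p$. A valid inequality (2) is *maximal* if every commodity lies in a tight set.

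**Proposition 2.1** *A valid inequality (2) defines a facet of $Q$ if and only if the incidence vectors of its tight sets affinely span $\mathbb R^K$. Every facet of $Q$ other than $x^k\ge0$ and $x^k\le1$ is defined by a maximal inequality (2).*

**Proof.** $Q$ is rational and full-dimensional. It projects onto the unit cube, and its recession cone is generated by $(0,1)$. So a facet has the form $ax\le qy+p$ with integer data and $q\ge0$, and for $q=0$ it comes from a facet of the cube.

For $q>0$, the face is the convex hull of the points $(\chi^S,BP(S))$ with $S$ tight, and it projects injectively on $x$. This gives the first claim. For a facet, each $k$ thus lies in one tight set and outside another. Deleting $k$ from the first shows $a_k\ge0$, and adding it to the second shows $a_k\le q$. The empty set gives $p\ge0$. □

The same statement holds for $Q(R)$.

## 3 The core of an inequality

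Fix an inequality (2). Its *classes* are the sets $K_v=\{k:a_k=v\}$, $0\le v\le q$, each ordered by index. For each $u\in\{1,2,4,\dots\}$ with $u\le q$, the *band* $u$ is the union of the classes $K_v$ with $u\le v<2u$. Put

$$m_u=\lceil\lambda/u\rceil,\qquad \ell_u=\lceil\sqrt{q/u}\,\rceil,\qquad N_u=\lceil 2um_u/\ell_u\rceil .$$

Note that $\ell_u\le m_u$.

Scan band $u$ by nondecreasing ratio $D^k/a_k$. Accept a commodity unless $m_u$ members of its class have already been accepted. Stop when $m_u+N_u$ commodities are accepted or the band is exhausted. Let $E$ be the set of commodities accepted in all bands. Define $h_0=1$ and, for $u\le v<2u$ with $v\le q$,

$$h_v=\min\big\{\lceil\lambda/v\rceil,\ |E\cap K_v|+(p+2)(2\ell_u-2)+1\big\}.$$

The *core* $R$ consists of the first $h_v+1$ members and the last member of each class $K_v$. A class with fewer members is taken whole. No Bin-Packing problem is solved in this construction.

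**Proposition 3.1** $|R|\le35\lambda$.

**Proof.** Band $u$ has at most $u$ classes, so

$$|R|\le3(q+1)+\sum_u\big(m_u+N_u+u(p+2)(2\ell_u-2)\big).$$

Let $\rho_u=\sqrt{u/q}$, so that $\ell_u-1<1/\rho_u\le\ell_u$. Then

$$m_u\le\lambda/u+1,\qquad N_u\le4\lambda\rho_u+1,\qquad u(p+2)(2\ell_u-2)\le4(p+1)q\rho_u\le4\lambda\rho_u .$$

There are at most $\lambda$ bands, $\sum_u1/u<2$, and $\sum_u\rho_u<2+\sqrt2$. Hence $|R|<7\lambda+8(2+\sqrt2)\lambda<35\lambda$. □

We use Scherk's theorem [13]: if $A,B\subseteq\mathbb Z_v$ both contain $0$, and $0+0$ is the only representation of $0$ in $A+B$, then $|A+B|\ge|A|+|B|-1$. The next lemma is a well-known consequence.

**Lemma 3.2** *A sequence of at least $v$ residues modulo $v$, in which no residue occurs more than $\ell$ times, has a nonempty zero-sum subsequence of length at most $\ell$.*

**Proof.** Suppose not. Then no term is zero. Split the sequence into $\ell$ possibly empty sets $B_i$ of distinct residues, and let $A_i=B_i\cup\{0\}$. Scherk's theorem applies successively to $A_1+\dots+A_{i-1}$ and $A_i$. It gives $|A_1+\dots+A_\ell|\ge1+\sum_i|B_i|>v$, which is impossible. □

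Call $S$ *short* if $a(S-k)<\lambda$ for all $k\in S$. A short set has at most $\lceil\lambda/v\rceil$ members with coefficient at least $v$, for each $v\ge1$. Call $S$ *lean* if it is short and $|S\cap K_v|\le h_v$ for all $v$. A lean set has at most $\lambda$ members.

A class $K_v$ of band $u$ is *crowded* in $S$ if

$$|E\cap K_v|<m_u\quad\text{and}\quad|(S\cap K_v)\setminus E|>(p+1)(2\ell_u-2).$$

**Lemma 3.3** *Let $S$ be short and packed into at most $p+1$ modules. Suppose that a class $K_v$ of band $u$ is crowded in $S$. Then there are a nonempty set $X\subseteq(S\cap K_v)\setminus E$ lying in one module, and a set $Y\subseteq E\setminus S$, such that*

$$|X|\le2\ell_u-1,\qquad a(Y)=a(X),\qquad D(Y)\le D(X).$$

**Proof.** Let $E_u$ be the part of $E$ in band $u$. No member of $K_v$ was rejected, so the scan stopped before reaching the nonempty set $K_v\setminus E$. Thus $|E_u|=m_u+N_u$, and no ratio $D^k/a_k$ in $E_u$ exceeds a ratio in $K_v\setminus E$.

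Since $S$ is short, $|E_u\setminus S|\ge N_u$. If a class has $c$ members in $E_u\setminus S$, keep $\min\{c,\ell_u\}$ of them. This is at least $c\ell_u/m_u$, because $c\le m_u$ and $\ell_u\le m_u$. In total we keep at least $N_u\ell_u/m_u\ge2u>v$ commodities.

Distinct coefficients in the band are distinct modulo $v$, since $v\ge u$. By Lemma 3.2, some set $Y$ of at most $\ell_u$ kept commodities has $a(Y)=tv$ for an integer $t\ge1$. From $tv<2u\ell_u\le2v\ell_u$ we get $t\le2\ell_u-1$.

As $K_v$ is crowded, some module contains at least $2\ell_u-1$ members of $K_v\setminus E$. Let $X$ consist of $t$ of them. Then $a(X)=a(Y)$, and the comparison of ratios gives $D(Y)\le D(X)$. □

Replacing $X$ by $Y$ in its module will be called an *exchange*. The numbers $h_v$ were chosen to give the following property.

$(*)$ *Let $S$ be short, with $|S\cap K_0|\le1$. Suppose that $|(S\cap K_v)\setminus E|\le(p+2)(2\ell_u-2)+1$ for each class $K_v$ of each band $u$ with $|E\cap K_v|<m_u$. Then $S$ is lean.*

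Indeed, shortness gives $|S\cap K_v|\le\lceil\lambda/v\rceil$. This number equals $h_v$ if $|E\cap K_v|=m_u$. For the other classes, the hypothesis gives the second bound in the definition of $h_v$.

## 4 Polyhedral analysis and valid inequalities

In this section, we first reduce validity and the affine hull of the tight sets to lean sets. We then characterize and count the facets.

A set is *initial* if it meets each class in an initial segment. Lean initial sets lie in $R$.

A set $S'$ is a *compression* of $S$ if both have equally many members in each class, and the $i$-th member of $S'$ in a class never comes after the $i$-th member of $S$. Then $a(S')=a(S)$ and $BP(S')\le BP(S)$. So, for a valid inequality, every compression of a lean tight set is lean and tight.

### 4.1 Valid inequalities

The *surplus* of a module with content $M$ is $a(M)-q$. In an optimal packing of $S$, the surpluses add up to $g(S)$. The union of any subfamily of the modules has gain at least the sum of their surpluses.

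**Proposition 4.1** *Inequality (2) is valid for $Q$ if and only if no lean initial set violates it.*

**Proof.** Necessity is clear. Suppose that (2) is violated. Choose a violating set $S$ minimizing $D(S)$ and, subject to this, $|S\setminus E|$.

No proper subset of $S$ violates (2). Hence $S\cap K_0=\emptyset$, and all surpluses in an optimal packing of $S$ are positive. Any $p+1$ of its modules would already violate (2), so $BP(S)\le p+1$. For $k\in S$ we get

$$a(S-k)\le qBP(S-k)+p\le q(p+1)+p<\lambda ,$$

so $S$ is short.

No class is crowded in $S$, since an exchange would contradict the choice of $S$. By $(*)$, $S$ is lean. Its initial compression is lean and violates (2). □

**Proposition 4.2** *If (2) is valid, the incidence vector of every tight set is an affine combination of incidence vectors of lean tight sets.*

**Proof.** Let $S$ be tight. We use three reductions, each based on an identity

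$$\chi^S=\chi^{S^*}+\sum_i(\chi^{S_i}-\chi^{S^*}) \tag{3}$$

in which $S^*$ and all the $S_i$ are tight.

First, take an optimal packing of $S$. No surplus is negative, since otherwise the remaining modules would violate (2). Let $S^*$ be the union of the at most $p$ modules of positive surplus. Let $S_i$ be $S^*$ together with the $i$-th module of zero surplus. These sets have gain at least $p$, so they are tight, and (3) holds. We may therefore assume $BP(S)\le p+1$.

Second, apply (3) to $S^*=S\setminus K_0$ and the sets $S^*+k$, $k\in S\cap K_0$. We may now also assume $|S\cap K_0|\le1$. Note that $a(S)\le q(p+1)+p<\lambda$.

Third, start from an optimal packing of $S$ and perform exchanges $(X_1,Y_1),(X_2,Y_2),\dots$ as long as some class is crowded. Lemma 3.3 remains applicable, because the total coefficient and the number of modules do not grow. The $X_i$ are disjoint nonempty subsets of $S\setminus E$, and the $Y_i$ are disjoint subsets of $E\setminus S$. So the process ends, in a set $S^*$ with no crowded class.

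Put $S_i=(S^*\setminus Y_i)\cup X_i$. This set results from $S$ by all the exchanges except the $i$-th. No exchange increases the load of its module. Hence $S^*$ and each $S_i$ fit in $BP(S)$ modules and have total coefficient $a(S)$. They are therefore tight and short, and (3) holds. Finally,

$$(p+1)(2\ell_u-2)+(2\ell_u-1)=(p+2)(2\ell_u-2)+1,$$

so they are lean by $(*)$. □

In particular, a commodity that lies in a tight set lies in a lean tight set.

### 4.2 Facets

Call a set *basic* if it is a lean subset of $R$ that is initial, or that arises from an initial set by replacing one commodity with another of the same class.

**Theorem 4.3** *Let $R$ be the core of inequality (2), so that $|R|\le35(p+1)(q+1)$. Then (2) defines a facet of $Q$ if and only if*

(i) *no lean initial set violates it,*

(ii) *there are $|R|+1$ tight basic sets with affinely independent incidence vectors.*

*In particular, (2) defines a facet of $Q$ if and only if its restriction to $R$ defines a facet of $Q(R)$.*

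**Proof.** ($\Rightarrow$) Condition (i) is clear. Let $\alpha\in\mathbb R^R$ and $\gamma\in\mathbb R$ satisfy $\alpha(S)=\gamma$ for all tight basic sets $S$. To prove (ii), we show that $\alpha=0$ and $\gamma=0$.

Extend $\alpha$ to $K$ by giving each commodity outside $R$ the value of the last member of its class. Fix a class $K_v=\{k_1<\dots<k_N\}$ and write $h=h_v$.

*Claim 1. $\alpha$ is constant on $\{k_{h+1},\dots,k_N\}$.*

We may assume $N>h+1$, and only need to compare $k_{h+1}$ with $k_N$. Some lean tight set $S$ contains $k_N$. Let $P$ be its initial compression, and let $t=|S\cap K_v|$, so $1\le t\le h$. The sets $P-k_t+k_N$ and $P-k_t+k_{h+1}$ are basic compressions of $S$. Both are tight, which gives the claim.

*Claim 2. If a lean tight set $S$ contains $k_{r+1}$ but not $k_r$, then $\alpha_{k_r}=\alpha_{k_{r+1}}$.*

For $r>h$, this follows from Claim 1. Let $r\le h$, and define $P$ and $t$ from $S$ as before.

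- If $t\le r$, consider $P-k_t+k_r$ and $P-k_t+k_{r+1}$. They are compressions of $S$ because $k_{r+1}\in S$.
- If $t>r$, consider $P-k_r+k_{t+1}$ and $P-k_{r+1}+k_{t+1}$. Since $k_r\notin S$, the commodity $k_{t+1}$ exists and both sets are compressions of $S$.

In each case the two sets use only the first $h+1$ members of $K_v$. So they are basic and tight, and subtracting their equations proves the claim.

Any lean tight set can be turned into its initial compression by replacing, one at a time, some $k_{r+1}$ by $k_r$. Each step keeps the set lean and tight, and preserves its $\alpha$-value by Claim 2. So $\alpha(S)=\gamma$ for all lean tight sets. By Proposition 4.2, the same holds for all tight sets. Proposition 2.1 now gives $\alpha=0$ and $\gamma=0$.

($\Leftarrow$) Assume (i), and assume only that the tight subsets of $R$ affinely span $\mathbb R^R$. By Proposition 4.1, (2) is valid.

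Let $k\notin R$, and let $j\in R$ be the last member of its class. Some tight subset of $R$ contains $j$. Replacing $j$ by $k$ gives a tight set whose only member outside $R$ is $k$. These $n-|R|$ sets, together with the tight subsets of $R$, affinely span $\mathbb R^K$. So (2) defines a facet.

The two assumptions just used hold whenever the restriction defines a facet of $Q(R)$. Conversely, for a facet of $Q$ the restriction is valid, and it defines a facet by (ii). This proves the last statement. □

The core also determines the remaining coefficients.

**Theorem 4.4** *Fix $q\ge1$ and $p\ge0$.*

(i) *If (2) is maximal, in particular if it defines a facet, then*

$$a_k=\min\{a_j: j\in R,\ j>k\}\qquad\text{for all }k\notin R. \tag{4}$$

(ii) *There are at most $e^{q+1}n^{35\lambda}$ maximal inequalities (2). At most $\sum_{r<\lambda}\binom nr$ of them have $a\in\{0,1\}^K$.*

(iii) *Let $p\ge1$ and $n\ge\lambda$, and let all demands equal $C/(q+1)$. Then each of the $\binom n{\lambda-1}$ inequalities $x(S)\le qy+p$ with $|S|=\lambda-1$ defines a facet. None of their restrictions to fewer than $\lambda-1$ commodities does.*

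**Proof.** (i) Let $k\in K_v\setminus R$. The last member of $K_v$ shows that the minimum is at most $v$. Suppose that $a_j<v$ for some $j>k$, and take a lean tight set $S$ containing $j$. More than $h_v$ members of $K_v$ precede $k$, so one of them, say $i$, is not in $S$. Then $S-j+i$ violates (2), a contradiction.

(ii) By (4), the inequality is determined by $R$ and the coefficients on $R$. The number of choices is at most

$$\sum_{r\le35\lambda}\binom nr(q+1)^r\le e^{q+1}n^{35\lambda}.$$

Now let $a=\chi^S$. Let $j$ be the last commodity outside $S$, with $j=0$ if $S=K$, and let $S_-=\{k\in S:k<j\}$. If $j>0$, a lean tight set containing $j$ must contain $S_-$, by the replacement used in (i). Hence $|S_-|<\lambda$. Two inequalities with the same $S_-$ have nested supports, so they coincide by maximality.

(iii) These are residual capacity inequalities [10]; we give the short verification. A set $A$ with $BP(A)=t$ has gain at most $\min\{t,\lambda-1-qt\}\le p$. The tight sets are the subsets of $S$ of size $p(q+1)$, the set $S$, and the sets $S+k$ with $k\notin S$.

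Suppose that $\alpha(A)$ takes the same value on all of them. Then $\alpha$ vanishes outside $S$. It is constant on $S$, since $0<p(q+1)<|S|$. Comparing with $S$ gives $\alpha=0$, so we have a facet. In a restriction to fewer than $\lambda-1$ commodities, all tight sets have the same size, so they do not span. □

Thus, for fixed $p\ge1$ and $q$, the largest possible number of facets with 0-1 coefficients on $x$ is $(1+o(1))\binom n{\lambda-1}$.

### 4.3 The case $q=1$

For inequalities (1), the conditions take a closed form with sharp constants. The bound $2p+1$ below is an instance of Gallai's theorem on critical graphs, in its version for hereditary hypergraphs [14]. We prove it directly.

**Theorem 4.5** *Let $S\ne\emptyset$, $s=\min S$ and $H=\{s\}\cup\{k\in S:D^k+D^s\le C\}$. Inequality (1) defines a facet of $Q$ if and only if*

(i) *$D^k+D^s\le C$ for all $k\notin S$,*

(ii) *$BP(H)=|H|-p$ and $BP(H-s)=|H|-p-1$.*

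*In this case $|H|\le2p+1$. For $n\ge4p+1$ there are at most $\binom n{2p+1}$ such facets, with equality when all demands are $C/2$.*

**Proof.** The function $\sigma(A)=|A|-BP(A)$ is nondecreasing, and $g(A)\le\sigma(A\cap S)$. A member of $S\setminus H$ fits with no other member of $S$. So (ii) is equivalent to $\sigma(S)=\sigma(S-s)=p$.

($\Rightarrow$) Some tight set avoids $s$, so $p\le\sigma(S-s)\le\sigma(S)\le p$. If $k\notin S$ and $D^k+D^s>C$, then $k$ fits with no member of $S$. Every set containing $k$ then has gain at most $p-1$, contrary to maximality.

($\Leftarrow$) The inequality is valid and $S$ is tight. For $k\in S$, the set $S-k$ is tight because $BP(S-k)\le BP(S-s)$. For $k\notin S$, putting $k$ and $s$ in one module gives $BP(S+k)\le BP(S-s)+1=BP(S)$, so $S+k$ is tight. These $n+1$ sets are affinely independent.

In an optimal packing of $H-s$, no module holds a single commodity, since $s$ could join it. Hence $|H|-1\ge2(|H|-p-1)$, that is, $|H|\le2p+1$.

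By (i), $H$ determines $S$. We claim that the sets $H$ of the facets with a given $p$ form an antichain. Suppose $H\subsetneq H'$. Then $p\ge1$, so $|H|\ge2$ and $D^s\le C/2$. Some $k\in H'\setminus H$ fits with $s$: take $k=\min H'$ if $\min H'<s$, and any $k$ otherwise. Then $BP(H+k)\le BP(H)$, so $\sigma(H')\ge p+1$, a contradiction.

The LYM inequality states that $\sum_H\binom n{|H|}^{-1}\le1$ for an antichain. It gives the bound, since $|H|\le2p+1\le(n+1)/2$. When all demands are $C/2$, every set of size $2p+1$ satisfies (i) and (ii). □

## 5 Computational consequences

We now turn the preceding results into algorithms. Running times count arithmetic operations.

**Theorem 5.1** *Whether (2) is valid, and whether it defines a facet, can be decided in time $O(n\log n)+2^{\lambda+O(\sqrt\lambda)}$. All facets (2) of level at most $\lambda$ can be listed, and hence separated exactly, in time $n^{O(\lambda)}$.*

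**Proof.** The core is obtained by sorting. A lean initial set is determined by a partition of an integer below $2\lambda$, and by whether it meets $K_0$. There are $2^{O(\sqrt\lambda)}$ such partitions. Each lean initial set yields $O(\lambda^2)$ basic sets.

A basic set has at most $\lambda$ members, so the usual dynamic program over subsets computes its $BP$ value in time $O(\lambda2^\lambda)$. It remains to check Proposition 4.1 and the rank condition of Theorem 4.3.

For listing, enumerate $p$, $q$, the set $R$ and its coefficients. Complete each candidate by (4), and test it. □

The exponents have the right order, already for inequalities (1).

**Proposition 5.2** *Assume the Exponential Time Hypothesis, and let $L$ be the input length. Facets (1) cannot be recognized in time $2^{o(p)}L^{O(1)}$. For given $p$, they cannot be separated exactly in time $n^{o(p)}L^{O(1)}$.*

**Proof.** Under the hypothesis, Partition with $t$ numbers has no $2^{o(t)}L^{O(1)}$ algorithm [9]. Let the numbers be positive integers $c_i<B$ with sum $2B$. Take $C=2B$, the demands $2c_i$, and one more demand equal to 1. By Theorem 4.5, inequality (1) with $S=K$ and $p=t-2$ defines a facet exactly when the partition exists.

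The hypothesis also excludes time $n^{o(d)}L^{O(1)}$ for deciding whether $d$ of the integers $c_1,\dots,c_n\in[0,M]$ sum to a given $T\in[1,dM]$ [11]. Let $d\ge3$, and put

$$p=d-2,\qquad D^k=dM+c_k,\qquad C=d^2M+T-1.$$

Any $p+1$ commodities fit in one module. So, in Theorem 4.5, $H=S$ and (i) always holds.

For a facet with $BP(S)=\beta$, we have $\beta+p=|S|>(\beta-1)(p+1)$, whence $\beta\le2$. Condition (ii) excludes $\beta=1$. The facets are therefore given exactly by the sets with $|S|=d$ and $c(S)\ge T$. The point

$$x^k=1-\frac{c_k}{dM+1},\qquad y=2-\frac{T+1/2}{dM+1}$$

violates such a facet if and only if $c(S)=T$. □

Finally, inequalities of bounded level approximate the whole polyhedron when the modules hold few commodities. Let $Q_\Lambda$ be defined by $0\le x\le1$ and all valid inequalities (2) of level at most $\Lambda$. The proof combines our enumeration with two known devices: rounding of coefficients, as in [7], and linear grouping [8].

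**Theorem 5.3** *Suppose that no module can hold more than $\kappa$ commodities. Let $0<\varepsilon\le1$ and $\Lambda=\lceil436\kappa^4/\varepsilon^4\rceil$. Then $Q\subseteq Q_\Lambda$, and $(x,(1+\varepsilon)y)\in Q$ for every $(x,y)\in Q_\Lambda$. A description of $Q_\Lambda$ by $n^{O(\Lambda)}$ inequalities can be computed in time $n^{O(\Lambda)}$.*

**Proof.** Every valid inequality (2) is dominated by a maximal one of no larger level. To see this, first lower $p$ until a tight set exists. If some $k$ lies in no tight set, adding it to a tight set shows $a_k<q$, and $a_k$ can be raised by one. Repeat as long as possible. So the valid candidates enumerated in Theorem 5.1, with the bounds on $x$, describe $Q_\Lambda$.

Let $(x,y)\in Q_\Lambda$. Then $y\ge0$ and $x(K)\le\kappa y$. Put

$$q=\lceil2\kappa/\varepsilon\rceil,\qquad y_0=36\kappa/\varepsilon^2,\qquad\bar y=(1+\varepsilon/2)y.$$

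Let $\alpha x\le y+\pi$ be any valid inequality with $\alpha\in[0,1]^K$ and $0\le\pi\le\kappa y_0$. By integrality, (2) is valid with $a_k=\lfloor q\alpha_k\rfloor$ and $p=\lfloor q\pi\rfloor$. Its level is at most $(4\kappa/\varepsilon)(108\kappa^3/\varepsilon^3+1)\le\Lambda$. Our point therefore satisfies

$$\alpha x\le y+\pi+x(K)/q\le\bar y+\pi. \tag{5}$$

Suppose first that $y\le y_0$. Then $(x,\bar y)$ satisfies every facet $\alpha x\le y+\pi$ of $Q$. This follows from (5) if $\pi\le\kappa y_0$, and from $\alpha x\le\kappa y$ otherwise. So $(x,\bar y)\in Q$.

Suppose now that $y>y_0$. By (5) with $\pi=0$ and linear programming duality, there are weights $w_M\ge0$ on the sets $M$ fitting in one module such that

$$\sum_Mw_M\le\bar y,\qquad\sum_{M\ni k}w_M\ge x^k\quad(k\in K).$$

Lay half-open intervals of lengths $x^n,\dots,x^1$, in this order, along $[0,x(K))$. For $\theta\in[0,1)$, let $S_\theta$ contain the commodities whose intervals meet $\theta+\mathbb Z$. The average of $\chi^{S_\theta}$ over $\theta$ is $x$.

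Put $\mu=\lceil\sqrt{\kappa y}\,\rceil$. Let $r\le\sqrt{\kappa y}$ be the number of positive integers $i$ with $i\mu<x(K)$, and let $k_i$ be the commodity whose interval contains $i\mu$. The weights satisfy the $r$ constraints

$$\sum_Mw_M\,|M\cap\{k_i,\dots,n\}|\ge i\mu,\qquad i=1,\dots,r.$$

Take a basic solution of minimum total weight and round it up. This gives at most $\bar y+r$ modules that offer, for each $i$, at least $i\mu$ places of size at least $D^{k_i}$.

The $j$-th largest member of $S_\theta$ is the one whose interval contains $\theta+j-1$. For $j>\mu$, its demand is at most $D^{k_i}$, where $i=\lfloor(j-1)/\mu\rfloor$. Since $j-\mu\le i\mu$, it fits in the $(j-\mu)$-th largest place. Give the $\mu$ largest members their own modules. Then

$$BP(S_\theta)\le\bar y+r+\mu\le\bar y+3\sqrt{\kappa y}\le(1+\varepsilon)y.$$

Averaging over $\theta$ gives $(x,(1+\varepsilon)y)\in Q$. □

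The cuts used in the algorithm of [2] have no such guarantee, even for $\kappa=2$. Let $n\ge3$, and let all demands equal $D$, with $C/3<D\le C/2$. The point $x^k=1/2$, $y=nD/(2C)$ satisfies the capacity constraint $\sum_kD^kx^k\le Cy$. It also satisfies every valid inequality (1), because validity forces $p\ge\lfloor|S|/2\rfloor$. However, $Q$ requires $y\ge n/4$ at this $x$, and the ratio tends to $3/2$ as $D$ decreases to $C/3$.
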